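\documentclass[11pt,oneside]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\matX}{\mathbb{X}}
\newcommand{\RSS}{\mathrm{RSS}}

\begin{document}
\begin{center}
\textbf{\large Optional stopping with spherically symmetric priors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
A prior that is spherically symmetric in the diagonalised parameter space of a
linear model changes with the design. Its Bayes factor therefore need not obey the
usual bound $1/c$ on the probability that noise ever produces odds of $c$ to one.
We find what replaces this bound when a Gaussian model with $K$ predictors is
tested against pure noise, in the worst case over designs fixed in advance. For
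every prior on the radius $r$ that depends neither on the sample size $N$ nor on
the design, the outcome is decided by $\E\,r^{-2}$. If this moment is infinite, an
explicit design produces arbitrarily large Bayes factors almost surely. If it is
finite, the Bayes factor tends to zero almost surely on every design, and as
$c\to\infty$ the worst-case probability is asymptotic to $\E[2/r^2]/c$ for known
variance and to $\E[2/\log(1+r^2)]/c$ for unknown variance. Hence the Zellner-Siow
prior, and every mixture of $g$-priors with a fixed law for $g/N$, fails for
$K\le2$, whereas suitable $r$-priors outside this class work for every $K$. Even
an $r$-prior that varies with $N$ fails unless its Occam penalty is at least
$(2-o(1))\log N$ outside a set of sample sizes of density zero, and this penalty
is attainable.
\end{abstract}

\section{Introduction}

Evidence is often recomputed as measurements come in. After $N$ observations
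$\mathcal D_N$, a model $\mathcal M$ is compared with the noise model
$\mathcal M_0$ through the Bayes factor
\begin{equation}
 B_N=\frac{p(\mathcal D_N\mid\mathcal M)}{p(\mathcal D_N\mid\mathcal M_0)} .
\end{equation}
If the same proper parameter prior is used at every $N$, then $B_N$ is a
martingale under $\mathcal M_0$, and the inequality of \citet{Ville} gives
\begin{equation}\label{ville}
 \P\bigl(B_N\ge c\text{ for some }N\bigr)\le 1/c .
\end{equation}
An experimenter thus cannot sample to a foregone conclusion by waiting for a
favourable moment. This observation underlies the mixture method of
\citet{Robbins}. \citet{HHG} proved it for invariant nuisance parameters, and
\citet{Lindon} for linear models with unknown variance and a Gaussian prior that
does not involve the design.

The default priors of variable selection do involve the design. This is true of
the priors of \citet{ZS} and \citet{Zellner} and of the $g$-prior mixtures of
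\citet{Liang}. \citet{DKE} identified their common feature as spherical symmetry
after diagonalisation, and placed them in the wider class of $r$-priors, in which
the radius of the sphere has an arbitrary distribution. They also proposed the
Mellin transform as a tool for choosing that distribution. Every new data point
changes the diagonalisation, so the argument for (\ref{ville}) no longer applies.
\citet{HG} pointed out this difficulty for the $g$-prior. It cannot be seen at a
fixed sample size, because the null distribution of each single $B_N$ is the same
for all designs.

Related work concerns the underlying least squares statistic. \citet{Chen} showed
that with adaptively chosen predictors its worst-case size is of order $\log N$
in one dimension and of order $N$ in higher dimensions. \citet{Wu} showed that
discounted least squares needs a confidence radius growing like $\sqrt{\log N}$.
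These results do not say which priors retain a bound like (\ref{ville}), or with
what constant.

In this paper we answer both questions, for designs fixed in advance and for all
$r$-priors that do not vary with $N$ or the design. No density or regularity is
assumed. The criterion is convergence of the Mellin transform at the single point
$-1$, and for known variance the asymptotically exact constant is twice its value
there. The Zellner-Siow prior then admits a foregone conclusion for $K=1,2$, and
has constant $2/(K-2)$ for $K\ge3$. In one or two dimensions no change of the law
of $g/N$ helps, so the extra freedom of $r$-priors is needed. To our knowledge
the criterion and the constant are new even for the $g$-prior with $g=N$.

Two classical ideas lie behind the calculation. Error probabilities of Bayes
tests at fixed $N$, for priors with power-law behaviour at the origin, go back to
\citet{RS}. The reciprocal of an information number is familiar from nonlinear
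renewal theory \citep{LS}. We use neither result directly.

Section~\ref{sec:def} sets out the two variance scenarios and states the results.
Section~\ref{sec:sum} sums the error probabilities over $N$, and
Section~\ref{sec:des} constructs designs which attain the sum.
Section~\ref{sec:cmp} compares the standard schemes, and Section~\ref{sec:dis}
discusses the limits of the results.

\section{Evidence for accumulating data}\label{sec:def}

\subsection{Definition and diagonalisation}

Fix $K\ge1$. Under $\mathcal M$ the data are $z_j=x_j^T\beta+\varepsilon_j$ with
iid $N(0,\sigma^2)$ errors, and under $\mathcal M_0$ we have $\beta=0$. A
\emph{design} is a nonrandom sequence $x_1,x_2,\ldots\in\mathbb R^K$ whose first
$K$ members are linearly independent. Its first $N$ members are the rows of
$\matX_N$, and we always take $N>K$. The diagonalised parameter $b$ has
$\|b\|^2=\beta^T\matX_N^T\matX_N\beta/N$. An \emph{$r$-prior} is a probability
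measure $\nu$ on $(0,\infty)$: one draws $r$ from $\nu$, and then $b$ uniformly
from the sphere $\|b\|=\sigma r$.

We treat both scenarios of \citet{DKE}. With \emph{known variance}, responses and
predictors have been divided by their individual error bars, so that $\sigma=1$.
With \emph{unknown variance}, $\sigma$ has the prior $d\sigma/\sigma$ in both
models. The Bayes factor is then scale invariant, so in either case $\P$ denotes
the law under which the $z_j$ are iid $N(0,1)$.

Let $T_N$ and $\RSS_N$ be the fitted and residual sums of squares, and let
$R_N^2=T_N/(T_N+\RSS_N)$. Put
\begin{equation}
 \begin{array}{llll}
 n=\infty, & t_N^2=T_N, & I(r)=r^2/2 & \text{(known variance)},\\[3pt]
 n=N-K, & t_N^2=nT_N/\RSS_N, & I(r)=\tfrac12\log(1+r^2) & \text{(unknown variance)}.
 \end{array}
\end{equation}
Write $u=r\sqrt N$ and $\psi(x)={}_0F_1(K/2;x^2/4)$, which is the average of
$e^{xv_1}$ over unit vectors $v\in\mathbb R^K$. Averaging the likelihood ratio
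over the sphere, and in the second case over $\sigma$, gives the Bayes factor at
fixed radius,
\begin{equation}\label{bnr}
 B_{N,r}=e^{-u^2/2}\psi(ut_N)
 \qquad\text{or}\qquad
 B_{N,r}=e^{-u^2/2}\,\E_\chi\psi(uR_N\chi_N),
\end{equation}
where $\chi_N$ is a chi variable with $N$ degrees of freedom. The second
expression equals $e^{-u^2/2}{}_1F_1(N/2;K/2;u^2R_N^2/2)$.

These are the likelihood ratios of the noncentral chi-squared and $F$
distributions. Let $f_n(t;u)$ be the density of $\|ue+Z\|/S$, where $e$ is a unit
vector, $Z\sim N(0,I_K)$, and $S=\chi_n/\sqrt n$ is independent of $Z$, with
$S=1$ if $n=\infty$. Then $t_N$ has null density $f_n(t;0)$ for every design, and
$B_N=B_N(t_N)$ with
\begin{equation}\label{bn}
 B_N(t)=\int\frac{f_n(t;r\sqrt N)}{f_n(t;0)}\,d\nu(r).
\end{equation}
This function is continuous and increasing. For a level $c$ we define
\begin{equation}
 a_N=\inf\{t:B_N(t)\ge c\}\in[0,\infty],\qquad
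 G(t)=\P(t_N\ge t),\qquad p_N=G(a_N).
\end{equation}
Thus $p_N=\P(B_N\ge c)$. We call $a_N^2$ the \emph{Occam penalty}. For the
Bayesian Information Criterion the corresponding quantity is $K\log N$ to leading
order.

\subsection{The worst case over designs}

The quantity that replaces the left side of (\ref{ville}) is
\begin{equation}
 \alpha(c)=\sup_{\text{designs}}\P\bigl(B_N\ge c\text{ for some }N>K\bigr).
\end{equation}
The worst designs are simple. Take a basis $v_0,\ldots,v_{K-1}$ of $\mathbb R^K$
and $0<q<1$, and define the \emph{geometric design}
\begin{equation}\label{geo}
 x_j=q^{-j}\,v_{j\bmod K}.
\end{equation}
With known variance this means that $K$ sampling points are measured in rotation,
each error bar being $q$ times the previous one. The value $q=0.99$ is allowed.

\begin{theorem}\label{main}
Fix $K\ge1$, either variance scenario, and an $r$-prior $\nu$ that depends
neither on $N$ nor on the design.
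\begin{enumerate}
\item[(i)] If $\int r^{-2}d\nu=\infty$, then $\limsup_N B_N=\infty$ almost surely
on every geometric design. In particular $\alpha(c)=1$ for all $c$.
\item[(ii)] If $\int r^{-2}d\nu<\infty$, then $B_N\to0$ almost surely on every
design, and
\begin{equation}\label{central}
 \lim_{c\to\infty}c\,\alpha(c)=\int\frac{d\nu(r)}{I(r)} .
\end{equation}
\end{enumerate}
\end{theorem}

The integral in (\ref{central}) is finite in case (ii), because
$2/r^2\le1/I(r)\le2/r^2+1$. The second theorem limits what can be gained by
letting the prior vary with $N$.

\begin{theorem}\label{floor}
Fix $K\ge1$, $c>1$ and either variance scenario. Let $B_N$ be computed from
arbitrary $r$-priors $\nu_N$ that do not depend on the design. If $\alpha(c)<1$,
then $\sum_Np_N<\infty$, and
\[
 a_N^2\ge2\log N-O(\log\log N)
\]
outside a set of $N$ of density zero. Conversely, the fixed $r$-prior with density
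proportional to $r/\log^2(1/r)$ on $(0,\frac12)$ falls under
Theorem~\ref{main}(ii) and has $a_N^2\le2\log N+(K+3)\log\log N$ for all large $N$.
\end{theorem}

\section{Summing over the sample size}\label{sec:sum}

Clearly $\alpha(c)\le\sum_Np_N$. The terms depend nonlinearly on $\nu$, but we
shall see that their sum is asymptotically linear in it. Below, $C$ and $\eta$
denote large and small positive constants which may change from line to line, and
$\asymp$ denotes equality up to such constants.

\subsection{Asymptotic forms}

For real $n\in[1,\infty]$ put
\begin{equation}
 \ell(t)=\frac n2\log\Bigl(1+\frac{t^2}n\Bigr),\qquad
 w(t)=\frac t{\sqrt{1+t^2/n}},\qquad
 k_N(t,r)=\frac{f_n(t;r\sqrt N)}{\ell'(t)},
\end{equation}
with $\ell=t^2/2$ and $w=t$ when $n=\infty$. Since $w^2=n(1-e^{-2\ell/n})$, we have
\begin{equation}\label{w}
 t\,\ell'=w^2,\qquad \tfrac12\min(n,2\ell)\le w^2\le\min(n,2\ell),\qquad t^2\ge2\ell .
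\end{equation}

\begin{lemma}\label{forms}
The following hold uniformly in $n$, with constants depending only on $K$.
\begin{enumerate}
\item[(a)] As $t\to\infty$,
\[
 G(t)=\bigl(1+O(t^{-2})\bigr)\frac{f_n(t;0)}{\ell'(t)},\qquad
 \frac{f_n(t;0)}{\ell'(t)}=\gamma_nw^{K-2}e^{-\ell},
\]
where $\gamma_n\asymp1$ and $\gamma_n\to\gamma_\infty$. In particular
$\log G=-\ell+O(\log\ell)$ for large $\ell$.
\item[(b)] For all $t,r>0$, with $u=r\sqrt N$,
\[
 k_N(t,r)\le\frac Cw\exp\Bigl[-\frac{w^2}4\Bigl(1-\frac ut\Bigr)^2\Bigr].
\]
\item[(c)] Suppose that $u\to\infty$, that $n\to\infty$ or $n=\infty$, and that
$u^2/n$ and $t-u$ stay bounded. Then $f_n(t;u)=(1+o(1))\varphi_v(t-u)$, where
$\varphi_v$ is the centred normal density with variance $v=1+u^2/2n$.
\end{enumerate}
\end{lemma}

\begin{proof}
The null density is $\gamma_nt^{K-1}(1+t^2/n)^{-K/2}e^{-\ell}$, with
\[
 \gamma_n=\frac{2\,\Gamma((n+K)/2)}{n^{K/2}\,\Gamma(n/2)\,\Gamma(K/2)} .
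\]
This gives the second formula in (a). Since $w'/w=\ell'/t^2$, the derivative of
$\gamma_nw^{K-2}e^{-\ell}$ is $-f_n(t;0)[1-(K-2)/t^2]$. Integration from $t$ to
infinity gives the first formula.

Next, $f_\infty(x;u)=\gamma_\infty x^{K-1}e^{-(x^2+u^2)/2}\psi(ux)$. The standard
Bessel asymptotics read
$\psi(y)\sim e^yy^{-(K-1)/2}/(\gamma_\infty\sqrt{2\pi})$ as $y\to\infty$. They
give (c) for $n=\infty$, and also
\[
 f_\infty(x;u)\le C\Bigl(\frac{x^2}{1+ux}\Bigr)^{(K-1)/2}e^{-(x-u)^2/2}
 \le Ce^{-(x-u)^2/4},
\]
because $x^2/(1+ux)\le2+4(x-u)^2$. This is (b) for $n=\infty$.

For finite $n$ we have $f_n(t;u)=\int_0^\infty s\,h_n(s)f_\infty(ts;u)\,ds$,
where $h_n$ is the density of $S$. Stirling's inequality and $s\le e^{s-1}$ give
$s\,h_n(s)\le\sqrt{n/\pi}\,e^{-n(s-1)^2/2}$. A Gaussian integral now yields
\[
 f_n(t;u)\le\frac C{\sqrt{1+t^2/n}}\exp\Bigl[-\frac{(t-u)^2}{4(1+t^2/n)}\Bigr],
\]
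which is (b). For (c), substitute $s=1+\xi/\sqrt{2n}$. The density of $\xi$ tends
pointwise to $\varphi_1$, and $f_\infty(ts;u)\sim\varphi_1(t-u+t\xi/\sqrt{2n})$.
The two bounds just proved justify dominated convergence.
\end{proof}

Combining (a) with (\ref{bn}) gives the identity on which the rest depends,
\begin{equation}\label{key}
 B_N(t)\,G(t)=\bigl(1+O(t^{-2})\bigr)\int k_N(t,r)\,d\nu(r).
\end{equation}

\subsection{Linearisation in the $r$-prior}

In this subsection and the next, $\nu$ may be any finite measure on $(0,\infty)$
such that
\begin{equation}\label{markov}
 \nu\bigl((0,x]\bigr)\le Mx^2\qquad\text{for all }x>0 ,
\end{equation}
and constants may depend on $K$, $M$ and the total mass. Let $c\ge1$, $L=\log c$
and $\Lambda_N=\log(cN)$. We consider only those $N>K$ with
$\Lambda_N\ge\Lambda_0$, where $\Lambda_0$ is a sufficiently large constant. This
omits finitely many $N$, and none when $c$ is large.

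Define $a_N^+$ by $cG(a_N^+)=1/(N\Lambda_N^2)$, and put $a_N^*=\min(a_N,a_N^+)$.
Call $N$ \emph{active} if $a_N\le a_N^+$. The inactive $N$ are negligible, since
$\sum_N1/(N\Lambda_N^2)$ is finite for fixed $c$ and is $O(1/L)$ as $c\to\infty$.

\begin{lemma}\label{linear}
We have $\ell(a_N^*)=\Lambda_N+O(\log\Lambda_N)$ and
\begin{equation}\label{lin}
 c\,p_N=\bigl(1+O(1/\Lambda_N)\bigr)\int k_N(a_N^*,r)\,d\nu(r)
 +O\bigl(1/(N\Lambda_N^2)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $\ell=\ell(t)$ be large, so that $w^2\ge\frac12$. Condition (\ref{markov})
implies $\int e^{-yr^2}d\nu\le M/y$ for $y>0$. Splitting at $u=2t$ in
Lemma~\ref{forms}(b), we obtain
\[
 \int k_N(t,r)\,d\nu\le C\nu\bigl((0,2t/\sqrt N]\bigr)
 +C\int e^{-w^2Nr^2/16t^2}d\nu\le Ct^2/N .
\]
The integral is also at most $C$. If $n\ge\ell$ then $t^2\le C\ell$, and if
$n<\ell$ then $N\le C\ell$. In both cases the integral is at most $C\ell/N$.

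By (\ref{key}) and Lemma~\ref{forms}(a), it follows that
$B_N(t)\le\ell^Ce^\ell/N$. Hence $B_N(t)<c$ when
$\ell(t)=\Lambda_N-C_1\log\Lambda_N$ with $C_1$ large, so $a_N$ exceeds this $t$.
Lemma~\ref{forms}(a) also gives $\ell(a_N^+)=\Lambda_N+O(\log\Lambda_N)$. This
proves the first claim.

If $N$ is active, then $c\,p_N=B_N(a_N^*)G(a_N^*)$. Otherwise both $c\,p_N$ and
$B_N(a_N^*)G(a_N^*)$ are at most $cG(a_N^+)$. Now apply (\ref{key}).
\end{proof}

\subsection{The contribution of one radius}

It remains to evaluate $D(r)=\sum_Nk_N(a_N^*,r)$. All that we use about $a_N^*$
is the first claim of Lemma~\ref{linear}.

\begin{lemma}\label{kernel}
\begin{enumerate}
\item[(a)] Fix $r_0$. Along any sequence with $r\le r_0$ on which $c\to\infty$ or
$r\to0$, we have $I(r)D(r)\to1$. For fixed $r$ and $c\to\infty$, the terms with
$N\ge L^{2/3}$ alone give the same limit.
\item[(b)] $D(r)\le C(1+r^{-2})$ for all $r>0$, uniformly in large $c$. The bound
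also holds for each fixed $c\ge1$, with $C$ depending on $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\rho_N=a_N^*/\sqrt N$, $w_N=w(a_N^*)$ and $d_N=\log(r/\rho_N)$. By
(\ref{w}), $w_N^2\asymp\min(n,\Lambda_N)$. Call $N$ \emph{early}, \emph{central}
or \emph{late} according as $d_N<-\log2$, $|d_N|\le\log2$ or $d_N>\log2$.
Lemma~\ref{forms}(b) gives, with $\eta<1$,
\begin{equation}\label{three}
 k_N(a_N^*,r)\le C\times
 \begin{cases}
 e^{-\eta n}+(cN)^{-\eta}&\text{(early)},\\
 w_N^{-1}\exp(-\eta w_N^2d_N^2)&\text{(central)},\\
 \exp(-\eta N\min(1,r^2))&\text{(late)}.
 \end{cases}
\end{equation}
In the late case we used $w^2u^2/t^2=Nr^2/(1+t^2/n)$ and $t^2/n\le(K+1)r^2$.

We compare $\rho_N$ with a smooth curve. Let $\theta=0$ for known and $\theta=1$
for unknown variance. For real $s$ put $\Lambda(s)=\log(cs)$, take $n=s-K$ if
$\theta=1$, and define $\bar\rho(s)$ by $\ell(\bar\rho\sqrt s)=\Lambda(s)$.
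Explicitly, $\bar\rho^2$ equals $2\Lambda/s$ or $(n/s)(e^{2\Lambda/n}-1)$. With
$\bar w=w(\bar\rho\sqrt s)$, differentiation gives
\begin{equation}\label{slope}
 -\frac{d}{ds}\log\bar\rho
 =\bigl(1+O(1/\Lambda)\bigr)\frac{\Lambda}{(s-\theta K)\,\bar w^2}\ \ge\ \frac1{3s}.
\end{equation}
Indeed, the exact derivative is $(1-1/\Lambda)/2s$ for $\theta=0$, and
$\Lambda/(n\bar w^2)-1/(s\bar w^2)-K/(2ns)$ for $\theta=1$. Put
$e_N=\log(r/\bar\rho(N))$. Since $d\log t/d\ell=w^{-2}$, Lemma~\ref{linear} gives
\begin{equation}\label{pert}
 |d_N-e_N|=\bigl|\log(\rho_N/\bar\rho(N))\bigr|\le C\,w_N^{-2}\log\Lambda_N .
\end{equation}

\emph{Proof of (a).} Constants may now depend on $r_0$. Eventually there is a
unique $s$ with $\bar\rho(s)=r$. Put $\Lambda=\Lambda(s)$, $w=\bar w(s)$,
$I=I(r)$ and $h=\sqrt{1+\theta r^2}$. Then $sr^2\ge2\Lambda$, both $s$ and
$\Lambda$ tend to infinity, and
\[
 sI\sim\Lambda,\qquad w^2\sim sr^2/h^2\asymp\Lambda .
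\]

If $N$ is central or late, then $\rho_N\le2r_0$, so $\Lambda_N\le CN$ and
$w_N^2\asymp\Lambda_N$. By (\ref{pert}), $e_N\ge-C$, and (\ref{slope}) gives
$N\ge\eta s$. The late terms therefore sum to at most
$Cr^{-2}e^{-\eta sr^2}=o(1/I)$.

If $N\ge s$, then $\Lambda_N/N\le r_0^2/2$ and $d_N\ge e_N-o(1)\ge-o(1)$. So all
early $N$ are less than $s$, and
$\sum_{N<s}(cN)^{-\eta}\le Cs(cs)^{-\eta}=o(1/I)$. This leaves the summable bound
$e^{-\eta n}$, which is present only for unknown variance. It contributes
$o(1/I)$ if $r\to0$. If instead $c\to\infty$, each term with $N$ fixed tends to
zero: $k_N(a_N^*,r)\sim B_{N,r}(a_N^*)G(a_N^*)$, and $B_{N,r}$ is bounded for
$r\le r_0$ by (\ref{bnr}). Dominated convergence thus disposes of the early terms.

For central $N$, (\ref{slope}) and (\ref{pert}) give $N\asymp s$, $w_N\asymp w$,
$|e_N|\asymp|N-s|/s$ and $w(d_N-e_N)\to0$. By (\ref{three}), those with
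$|N-s|>As/w$ contribute at most $Ce^{-\eta A^2}+o(1)$ to $ID(r)$, for any fixed
$A\ge1$. For $|N-s|\le As/w$, the same two relations give
$w\,d_N=(N-s)I/w+o(1)$. Moreover $u\sim wh$ and $a_N^*=ue^{-d_N}$. With
$\Delta=hI/w\to0$, this means that
\[
 a_N^*-u=-\Delta(N-s)+o(1),\qquad \ell'(a_N^*)\sim w/h .
\]
Lemma~\ref{forms}(c) now gives, uniformly in this range,
\[
 I\,k_N(a_N^*,r)\sim\Delta\,\varphi_v\bigl(\Delta(N-s)\bigr),\qquad v=1+\theta r^2/2 .
\]
These terms form a Riemann sum for $\varphi_v$ over a symmetric interval of length
$\asymp A$. Letting $A\to\infty$ proves the first claim. The second follows
because the limit comes from $N\sim s\ge2L/r^2$.

\emph{Proof of (b).} For fixed $c$, part (a) covers small $r$. If $r$ is bounded
away from zero, all but boundedly many $N$ are late, and (\ref{three}) gives
$D(r)\le C$. For large $c$, part (a) covers $r\le1$.

Let therefore $r\ge1$ and let $c$ be large. The late terms sum to $O(1)$. For all
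other $N$ we have $\rho_N\ge\frac12$, which forces $N\le C\Lambda_N$. Hence
$N\le CL$ and $\Lambda_N\asymp L$, so the early terms also sum to $O(1)$.

Consider the central $N$ with $w_N^2\ge\sqrt L$. By (\ref{pert}) we may replace
$d_N$ by $e_N$ in (\ref{three}). By (\ref{slope}), these $N$ are all comparable to
one number $N_1$, and the $e_N$ are spaced at least $\eta/N_1$ apart. Their
contribution is at most $Cw_{N_1}^{-1}(1+N_1/w_{N_1})$. This is bounded, since
$N_1\le Cw_{N_1}^2$.

The remaining central $N$ have unknown variance and $n\le C\sqrt L$. In that range
(\ref{slope}) and (\ref{pert}) give
\[
 d_{N+1}-d_N\ge\eta L/n^2-C(\log L)/n\ge\eta'>0 .
\]
So only boundedly many of them are central, and each term is bounded.
\end{proof}

\begin{proposition}\label{sums}
Let $\nu$ be an $r$-prior.
\begin{enumerate}
\item[(a)] If $\int r^{-2}d\nu<\infty$, then $\sum_Np_N<\infty$ for every $c>0$,
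and $c\sum_Np_N\to\int d\nu/I$ as $c\to\infty$. The limit is unchanged if the sum
is restricted to active $N\ge L^{2/3}$.
\item[(b)] If $\int r^{-2}d\nu=\infty$, there is a measure $\nu'\le\nu$
satisfying (\ref{markov}) for which, at every $c\ge1$, the sum of $p_N$ over
active $N$ diverges.
\end{enumerate}
\end{proposition}

\begin{proof}
In (a), condition (\ref{markov}) holds by Markov's inequality. Sum (\ref{lin})
over $N$, and use Lemma~\ref{kernel} and dominated convergence. For $c<1$, apply
the case $c=1$ to the measure $\nu/c$.

For (b), let $J_j=(2^{-j-1},2^{-j}]$ for $j\ge0$. Scale $\nu$ down on each $J_j$
to have mass $\min(\nu(J_j),4^{-j})$, and discard the mass above $1$. The
resulting $\nu'$ satisfies (\ref{markov}). It has $\int r^{-2}d\nu'=\infty$,
because $\sum_j\min(4^j\nu(J_j),1)=\infty$. By Lemma~\ref{kernel}(a),
$D(r)\ge r^{-2}$ for small $r$, and (\ref{lin}) completes the proof.
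\end{proof}

Part (a) and the Borel-Cantelli lemma show that $B_N\to0$ almost surely in
Theorem~\ref{main}(ii). Part (a) also gives the upper bound in (\ref{central}).

\section{Least favourable designs}\label{sec:des}

\subsection{Geometric designs: proof of Theorem \ref{main}(i)}

We use two published results. The first is Gaussian hypercontractivity
\citep{Nelson}. Suppose that $V,V'$ are standard Gaussian vectors whose coordinate
pairs are independent, each pair being jointly Gaussian with correlation in
$[0,\rho]$. Then, for Borel sets $F,F'$,
\begin{equation}\label{hyper}
 \P(V\in F,\,V'\in F')\le\bigl[\P(V\in F)\,\P(V'\in F')\bigr]^{1/(1+\rho)} .
\end{equation}
The second is the lemma of \citet{KS}: if $\sum_N\P(E_N)=\infty$, then
\begin{equation}\label{ks}
 \P(E_N\text{ infinitely often})\ge\limsup_{m\to\infty}
 \frac{\bigl[\sum_{N\le m}\P(E_N)\bigr]^2}{\sum_{N,N'\le m}\P(E_N\cap E_{N'})} .
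\end{equation}

Fix $c\ge1$. Replacing $\nu$ by the measure $\nu'$ of Proposition~\ref{sums}(b)
only decreases $B_N$. Choose a residue class modulo $K$ on which the sum of $p_N$
over active $N$ diverges, and consider only these $N$. By Lemma~\ref{linear} they
have $a_N^2=O(\log N)$ and $p_N=N^{-1+o(1)}$. Let
\[
 E_N=\bigl\{T_N\ge a_N^2(1+N^{-1/3})^2\bigr\}.
\]
Lemma~\ref{forms}(a) gives $\P(E_N)\sim p_N$ in both scenarios. For unknown
variance, the chi-squared tail bound shows that almost surely
$\RSS_N/n\le(1+N^{-1/3})^2$ for all large $N$. It therefore suffices to show that
$E_N$ occurs infinitely often.

On the design (\ref{geo}) we have $T_N=\|V_N\|^2$, where
\[
 V_{N,k}=W_{N,k}^{-1/2}\sum_{j\le N,\ j\equiv k}q^{-j}z_j,\qquad
 W_{N,k}=\sum_{j\le N,\ j\equiv k}q^{-2j},
\]
with congruences modulo $K$. For $N<N'$ in our residue class, the correlation of
$V_{N,k}$ and $V_{N',k}$ is $(W_{N,k}/W_{N',k})^{1/2}\le q^{N'-N}$. So
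(\ref{hyper}) applies with $\rho=q^{N'-N}$. Take $N$ large enough that
$N^{-2}\le\P(E_N)\le N^{-1/2}$ from there on.

If $N'-N>\log N/\log(1/q)$, then
\[
 \frac{\P(E_N\cap E_{N'})}{\P(E_N)\P(E_{N'})}\le(N')^{4q^{N'-N}}=1+o(1),
\]
uniformly in $N'$ as $N\to\infty$. For the other pairs take $\rho=q$, which gives
\[
 \P(E_N\cap E_{N'})\le\bigl[\P(E_N)+\P(E_{N'})\bigr]N^{-(1-q)/(2+2q)} .
\]
Each index $N$ belongs to $O(\log N)$ such pairs. Together with the diagonal, they
contribute $O(\sum_{N\le m}\P(E_N))$ to the denominator of (\ref{ks}). The right
side of (\ref{ks}) is thus $1$, and $B_N\ge c$ infinitely often almost surely.
Letting $c$ run through the integers finishes the proof. \qed

\subsection{Moving windows: proof of Theorem \ref{main}(ii)}\label{sec:win}

Let $q\to0$ in (\ref{geo}). For each $N$, the sums of squares converge pointwise to
\begin{equation}\label{window}
 T_N=\sum_{j=N-K+1}^Nz_j^2,\qquad \RSS_N=\sum_{j=1}^{N-K}z_j^2 .
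\end{equation}
Let now $E_N=\{t_N>a_N\}$ be computed from (\ref{window}), so that $\P(E_N)=p_N$.
Fatou's lemma gives
\begin{equation}\label{transfer}
 \alpha(c)\ge\P\Bigl(\bigcup_NE_N\Bigr).
\end{equation}

If $N'\ge N+K$, then $E_N$ and $E_{N'}$ are independent. This is clear for known
variance. For unknown variance, $E_N$ depends only on the direction of
$(z_1,\ldots,z_{N'-K})$, while $E_{N'}$ depends only on its length and on later
observations.

Let $\mathcal N$ be the set of active $N\ge L^{2/3}$. We claim that, as
$c\to\infty$,
\begin{equation}\label{nocluster}
 \P(E_{N'}\mid E_N)\to0\qquad\text{uniformly over }N,N'\in\mathcal N
 \text{ with }N<N'<N+K .
\end{equation}
On $\mathcal N$ we have $w_N\to\infty$, and the right side of (\ref{pert}) and
the derivative in (\ref{slope}) tend to zero uniformly. To see this, note that
either $w_N^2\asymp\Lambda_N$, or else $w_N^2\asymp n\ge\eta L^{2/3}$ and
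$\Lambda_N\asymp L$. Hence $a_{N'}/a_N\to1$. For $\epsilon>0$, (\ref{w}) gives
$\ell((1+\epsilon)a_N)-\ell(a_N)\ge w_N^2\log(1+\epsilon)\to\infty$. By
Lemma~\ref{forms}(a), $t_N/a_N\to1$ in probability given $E_N$.

Given $E_N$, we also have $T_N\to\infty$ in probability. For unknown variance this
holds because $T_N=R_N^2\sum_{j\le N}z_j^2$, the two factors are independent, and
$R_N^2\ge w_N^2/n$ on $E_N$.

Conditioning on $E_N$ leaves the direction of $(z_{N-K+1},\ldots,z_N)$ uniform and
the later observations unchanged. Thus $T_{N'}=YT_N+O_{\P}(1)$, where $Y<1$ has a
beta distribution depending only on $K$ and $N'-N$. For unknown variance we also
have $\RSS_{N'}\ge\RSS_N$ and $(N'-K)/(N-K)\to1$. It follows that
$t_{N'}^2/a_{N'}^2\le Y+o_{\P}(1)$, which proves (\ref{nocluster}).

Put $\Sigma=\sum_{N\in\mathcal N}p_N$. Bonferroni's inequality and
(\ref{transfer}) give $\alpha(c)\ge\Sigma-\Sigma^2/2-o(\Sigma)$. Since
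$c\,\Sigma\to\int d\nu/I$ by Proposition~\ref{sums}(a), this is the lower bound in
(\ref{central}). \qed

\subsection{The smallest penalty: proof of Theorem \ref{floor}}

Inequality (\ref{transfer}) and the independence noted after it hold for
arbitrary thresholds $a_N$. If $\sum_Np_N=\infty$, the sum diverges on some
residue class modulo $K$. The events in that class are pairwise independent, so
(\ref{ks}) gives $\alpha(c)=1$.

If $\sum_Np_N<\infty$, the set of $N$ with $p_N\ge1/N$ has a convergent sum of
reciprocals, and therefore has density zero. Off this set $G(a_N)<1/N$. By
Lemma~\ref{forms}(a) and (\ref{w}), this implies
$a_N^2\ge2\ell(a_N)\ge2\log N-O(\log\log N)$.

The prior in the converse has $\int r^{-2}d\nu<\infty$. Take
$t^2=2\log N+(K+3)\log\log N$. The radii with $|r\sqrt N-t|\le1$ have mass
$\asymp t/(N\log^2N)$, and $k_N(t,r)\asymp1/t$ for these radii by
Lemma~\ref{forms}(c). Also $G(t)\asymp N^{-1}(\log N)^{-5/2}$. By (\ref{key}),
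$B_N(t)\ge\eta(\log N)^{1/2}$, which eventually exceeds $c$. \qed

\subsection{Adaptive designs}

The restriction to designs fixed in advance cannot be dropped. The reason is the
linear growth of $T_N$ found by \citet{Chen}, for which we include a short
argument in the Gaussian case.

\begin{proposition}\label{adaptive}
Let $K\ge2$, and allow $x_{N+1}$ to depend on $z_1,\ldots,z_N$. There is a rule for
choosing the rows under which $B_N\to\infty$ almost surely for every fixed
$r$-prior if the variance is unknown, and for every fixed $r$-prior with
$\nu((0,2))>0$ if it is known.
\end{proposition}

\begin{proof}
Choose $x_{N+1}$ orthogonal to the current least squares estimate, and so long
that $H_N=x_{N+1}^T(\matX_N^T\matX_N)^{-1}x_{N+1}\ge2^N$. The updating formula for
least squares gives $\RSS_{N+1}=\RSS_N+z_{N+1}^2/(1+H_N)$. Almost surely, $\RSS_N$
stays bounded, $T_N/N\to1$ and $R_N\to1$.

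For known variance, (\ref{bnr}) gives $N^{-1}\log B_{N,r}\to r-r^2/2$, which is
positive for $r<2$. For unknown variance, restrict the average in (\ref{bnr}) to
$\chi_N\ge x\sqrt N$ with $x=\max(1,r)$. Cram\'er's theorem gives
\[
 \liminf_N N^{-1}\log B_{N,r}\ge rx-\tfrac12r^2-\tfrac12(x^2-1)+\log x>0 .
\]
Fatou's lemma in $r$ completes the proof.
\end{proof}

\section{Comparing model comparison schemes}\label{sec:cmp}

The Mellin transform of an $r$-prior is $\int r^{s-1}d\nu$. Theorem~\ref{main}
asks whether it converges at $s=-1$, and for known variance the constant in
(\ref{central}) is twice its value there. Table~1 lists the consequences.

A mixture of $g$-priors has $r^2=\tau\chi_K^2$ with $\tau=g/N$. If the law of
$\tau$ is fixed, then
\begin{equation}
 \E\,r^{-2}=\infty\quad(K\le2),\qquad
 \E\,r^{-2}=\frac{\E\,\tau^{-1}}{K-2}\quad(K\ge3).
\end{equation}
The unit information prior has $\tau=1$ and the Zellner-Siow prior has
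$1/\tau\sim\chi_1^2$, so both have $\E\,\tau^{-1}=1$. For known variance and large
$c$, their worst-case probability is about $2/c$ when $K=3$, and is below $1/c$
when $K\ge5$. The hyper-$g/N$ prior of \citet{Liang} has a density for $\tau$ that
is positive at zero. It therefore fails for every $K$, although it was introduced
to obtain consistency in probability under the null.

The hyper-$g$ prior and the parabolic prior of \citet{DKE} fix the law of
$u=r\sqrt N$ instead. By (\ref{bnr}) and Fatou's lemma, $\liminf_NB_N(t)$ is at
least $\E[e^{-u^2/2}\psi(ut)]$, which is unbounded in $t$. So $p_N$ does not tend
to zero, and $\alpha(c)=1$ by Theorem~\ref{floor}.

Leaving the $g$-mixtures repairs the low dimensions without losing a closed form.
The moment prior of \citet{JR} is the $r$-prior $r^2=\tau\chi^2_{K+2}$, for which
$\E\,r^{-2}=1/(K\tau)$. For known variance, termwise integration of (\ref{bnr})
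gives, with $g=N\tau$,
\begin{equation}
 B_N=(1+g)^{-K/2-1}\Bigl[1+\frac{gT_N}{K(1+g)}\Bigr]
 \exp\Bigl[\frac{gT_N}{2(1+g)}\Bigr].
\end{equation}
Any $\tau>2/K$ restores (\ref{ville}) for all sufficiently large $c$,
simultaneously on all designs. For unknown variance, any sufficiently large
$\tau$ does the same.

\begin{table}[htb]
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
Scheme & $K=1,2$ & $K\ge3$\\ \hline\hline
hyper-$g$, parabolic, hyper-$g/N$ & fails & fails\\
unit information, Zellner-Siow & fails & $2/(K-2)$\\
$g$-mixture with a fixed law of $\tau=g/N$ & fails & $2\,\E[\tau^{-1}]/(K-2)$\\
moment prior with scale $\tau$ & $2/(K\tau)$ & $2/(K\tau)$\\
single radius $r$ & $2/r^2$ & $2/r^2$\\ \hline
\end{tabular}
\caption{The limit of $c\,\alpha(c)$ for known variance. ``Fails'', or an infinite
entry, means that $\alpha(c)=1$ for all $c$. For unknown variance the same schemes
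fail, and each finite entry increases by at most $1$.}
\end{center}
\end{table}

\section{Discussion}\label{sec:dis}

Whether a fixed $r$-prior withstands optional stopping on all predetermined
designs is decided by its behaviour near $r=0$. This bears on the question, left
open by \citet{DKE}, of the scaling that should govern the radius. A density
proportional to $r^{d-1}$ near zero passes the test exactly when $d>2$, whatever
the value of $K$. A continuous positive density for $b$ at the origin has $d=K$,
which explains the threshold between two and three dimensions. For $K\ge3$,
Theorem~\ref{floor} shows that the penalty $K\log N$ can be lowered to $2\log N$
to leading order, and no further except on a set of density zero.

These are worst-case statements. The designs in Theorem~\ref{main}(i) gain
precision geometrically, and we make no claim of failure for balanced designs. A
bound on the predictors alone does not reduce $\alpha(c)$, however. It is a
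supremum of finite-horizon probabilities, and rescaling a whole design leaves
$B_N$ unchanged.

The limit (\ref{central}) is taken with $K$ and $\nu$ fixed, and the null model
contains no regressors. We have not determined the slowest growth of precision
that permits a foregone conclusion, nor the criterion for adaptive designs with
$K=1$.

\end{document}
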